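\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Var}{\mathsf{D}}
\newcommand{\ind}{\mathbb{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of asymptotic normality for the closed-form estimator of the exponential scale under two-sided informative censorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mansurov, Bozorov and Oltiyev that the
closed-form pseudo-maximum-likelihood estimator of an exponential scale, computed
from data censored informatively on both sides, is asymptotically normal at every
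censoring depth. A telescoping sum shows that the cumulative weights of the
estimator form a power of the empirical distribution function, shifted by at most
$1/n$. The ordinary delta method linearizes this power at each point, and one
second-moment bound allows the expansion to be integrated. The proof needs no
splitting of the range of integration, no second-order expansion, no exponential
inequality and no theory of order statistics. It recovers the influence function,
the polygamma formula for the variance and strong consistency. It also extends the
limit law to \emph{every continuous right-censoring distribution}.
\end{abstract}

\section{Introduction}

In survival and reliability studies a lifetime $X$ may be hidden by a late start of
observation, at a time $L$, as well as by an early end, at a time $Y$. One then
records $Z=\max\{L,\min(X,Y)\}$ and which of the three times was seen. In the
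\emph{two-sided informative model} of \citet{Ab94}, an extension of the model of
\citet{KG76}, both censoring laws are tied to the lifetime law by power relations.
For an exponential lifetime this leads to an explicit estimator $\alpha_n$ of the
scale $\alpha$, defined by \citet{AM23}.

The asymptotic theory of $\alpha_n$ is due to \citet{MBO26}. Their main result,
Theorem~8 of that paper, states that $\sqrt n(\alpha_n-\alpha)$ is asymptotically
normal, with an explicit influence function, however heavy the censoring. The
difficulty is that $\alpha_n$ involves an $L$-statistic with the unbounded score
$u^{-\lambda}$, which is evaluated on a grid and whose exponent is estimated. Their
proof, the only one known to us, handles the unboundedness, the grid and the
estimated exponent by three separate arguments. The present paper handles them
together, by one application of dominated convergence.

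Several ingredients are borrowed. Writing an $L$-statistic as an integral over the
time axis is classical \citep[Chapter~19]{SW86}. \citet{MBO26} use this device, and
they too apply the binomial variance formula under the integral sign. First-order
arguments for $L$-statistics based on dominated convergence appear in \citet{Sh72}
and \citet{Bo79}. Bounding the slopes of a concave function by a chord from the
origin is used for risk functionals by \citet{KSZ15}. Passing from pointwise limits
of a process to limits of its integral under an integrable moment bound is the
method of \citet{CK86}. What we add is the representation of Lemma~\ref{lem:power}
and the bound \eqref{eq:envelope} to which it leads. None of the results of these
papers is assumed below.

The paper establishes the following.
\begin{enumerate}[(i)]
\item The estimator is the area between an estimated entry distribution and the
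empirical distribution of $Z$, divided by the proportion of complete observations.
The first distribution is a power of the second, up to a shift of at most $1/n$
(Lemma~\ref{lem:power}). Strong consistency follows in a few lines
(Theorem~\ref{th:cons}).

\item The limit theorem of \citet{MBO26} is proved in full, for all values of the
censoring parameters (Theorem~\ref{th:clt}). Its variance is evaluated in
Corollary~\ref{cor:var}.

\item The same proof gives asymptotic normality when only the entry law is
informative. In that setting \citet[Theorem~14]{MBO26} obtain consistency but no
limit law.
\end{enumerate}

Section~\ref{sec:model} sets out the model and the estimator,
Section~\ref{sec:asym} proves the limit theorems, Section~\ref{sec:disc} compares
the argument with earlier ones, and Section~\ref{sec:concl} concludes.

\section{The informative model and the closed-form estimator}\label{sec:model}

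\subsection{The model}

Let $L,X,Y$ be independent positive random variables with continuous distribution
functions (dfs) $K,F,G$, where $F(x)=1-e^{-x/\alpha}$ and $\alpha>0$. The dfs $N$
of $\min(X,Y)$ and $H$ of $Z$ satisfy $1-N=(1-F)(1-G)$ and $H=KN$. We observe $n$
independent copies $(Z_i,\Delta_i)$ of $(Z,\Delta)$, where
$\Delta=(\delta^{(0)},\delta^{(1)})$ and
\[
\delta^{(0)}=\ind\bigl(\min(X,Y)<L\bigr),\qquad \delta^{(1)}=\ind(L\le X<Y).
\]
Put $p^{(m)}=\Ex\,\delta^{(m)}$ and $p_n^{(m)}=n^{-1}\sum_i\delta_i^{(m)}$. The
two-sided informative model consists of the conditions
\begin{align}
K&=N^{\beta}\quad\text{for some }\beta>0,\label{eq:entry}\\
1-G&=(1-F)^{\theta}\quad\text{for some }\theta>0.\label{eq:exit}
\end{align}
We assume \eqref{eq:entry} throughout, and \eqref{eq:exit} only where it is stated.
Set $\lambda=1/(1+\beta)$ and $p=1-\lambda$. Then
\[
N=H^{\lambda},\qquad K=H^{p},\qquad
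p^{(0)}=\int N\,dK=\int_0^1 v\,d(v^{\beta})=p .
\]
Accordingly we abbreviate $p_n^{(0)}$ to $p_n$ and put $\lambda_n=1-p_n$.

On $(0,\infty)$ one has $0<H\le N$ and $F\le N$. Bernoulli's inequality gives
$1-H\le(1-N)/\lambda\le(1-F)/\lambda$. Hence $\Ex Z^2<\infty$, and the function
$w=N^{-3/4}\sqrt{1-H}$ is integrable:
\begin{equation}\label{eq:w}
\int_0^\infty w\,dx\le\frac1{\sqrt\lambda}\int_0^\infty F^{-3/4}(1-F)^{1/2}\,dx
=\frac{\alpha}{\sqrt\lambda}\int_0^1v^{-3/4}(1-v)^{-1/2}\,dv<\infty .
\end{equation}
Since $dF=(1-F)\,dx/\alpha$, we also have
\begin{equation}\label{eq:fisher}
\alpha\,p^{(1)}=\alpha\int_0^\infty K(1-G)\,dF=\int_0^\infty K(1-N)\,dx
=\int_0^\infty(K-H)\,dx .
\end{equation}
In particular $p^{(1)}>0$, because $0<N(x)<1$ for small $x>0$. Identity
\eqref{eq:fisher} expresses the Fisher consistency of the estimator, and it occurs
in the proof of Theorem~14 of \citet{MBO26}.

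\subsection{The estimator as an area}

Let $H_n$, $\bar Z_n$ and $Z_{(1)}<\dots<Z_{(n)}$ be the empirical df, the mean and
the order statistics of the $Z_i$, which are almost surely distinct. The estimator is
\[
\alpha_n=\frac1{n\,p_n^{(1)}}\sum_{i=1}^nZ_i
\Bigl(1-\frac{1-\lambda_n}{H_n(Z_i)^{\lambda_n}}\Bigr)
=\frac1{p_n^{(1)}}\Bigl[\bar Z_n-\frac{p_n}{n}\sum_{i=1}^n
\Bigl(\frac in\Bigr)^{p_n-1}Z_{(i)}\Bigr].
\]
Almost surely $p_n^{(1)}>0$ for all large $n$, so the value given to $\alpha_n$ when
$p_n^{(1)}=0$ is immaterial. Accumulate the weights into the step function
\[
K_n(x)=1-\frac{p_n}{n}\sum_{i=1}^n\Bigl(\frac in\Bigr)^{p_n-1}\ind(Z_{(i)}>x).
\]
Integrating $1-H_n$ and $1-K_n$ term by term gives the sample analogue of
\eqref{eq:fisher}:
\begin{equation}\label{eq:area}
\alpha_n\,p_n^{(1)}=\int_0^\infty(K_n-H_n)\,dx .
\end{equation}
The relation $K=H^p$ has a sample analogue as well.

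\begin{lemma}\label{lem:power}
For every $x>0$ there is a number $\widetilde H_n(x)$ such that
\[
K_n(x)=\widetilde H_n(x)^{p_n},\qquad
0\le\widetilde H_n(x)-H_n(x)\le\frac{1-H_n(x)}{n}.
\]
In particular, $H_n\le K_n\le1$.
\end{lemma}

\begin{proof}
Write $q=p_n$ and $k=nH_n(x)$, so that
$n^{q}(1-K_n(x))=\sum_{i=k+1}^nq\,i^{q-1}$. For $0<q\le1$, concavity gives
$(i+1)^q-i^q\le q\,i^{q-1}\le i^q-(i-1)^q$. Summing over $i$, we obtain
\[
1-\Bigl(\frac{k+1}{n+1}\Bigr)^{q}\le\frac{(n+1)^q-(k+1)^q}{n^q}
\le1-K_n(x)\le1-\Bigl(\frac kn\Bigr)^{q}.
\]
Thus $K_n(x)$ is the $q$th power of a point of $[k/n,(k+1)/(n+1)]$, an interval of
length $(1-H_n(x))/(n+1)$. For $q=0$ we have $K_n(x)=1$, and the right endpoint
serves.
\end{proof}

\section{Asymptotic properties}\label{sec:asym}

\subsection{Strong consistency}

\begin{theorem}[\citealp{MBO26}]\label{th:cons}
Under \eqref{eq:entry}, $\alpha_n\to\alpha$ almost surely.
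\end{theorem}

\begin{proof}
Almost surely $p_n^{(m)}\to p^{(m)}$, $\bar Z_n\to\Ex Z$ and $H_n\to H$ everywhere.
Lemma~\ref{lem:power} then gives $K_n\to K$ on $(0,\infty)$ and
$0\le K_n-H_n\le1-H_n$. The majorants $1-H_n$ converge to $1-H$, and their integrals
$\bar Z_n$ converge to its integral $\Ex Z$. By dominated convergence with varying
majorants \citep{Pr60}, the integral in \eqref{eq:area} tends to that in
\eqref{eq:fisher}.
\end{proof}

\subsection{Asymptotic normality}

In view of Lemma~\ref{lem:power}, we approximate $K_n-K$ by the differential of the
map $(t,q)\mapsto t^q$ at $(H,p)$, namely
\[
D_n=pH^{p-1}(H_n-H)+(p_n-p)\,H^{p}\log H .
\]

\begin{lemma}\label{lem:lin}
Under \eqref{eq:entry},
$\displaystyle\int_0^\infty|K_n-K-D_n|\,dx={\rm o}_{\Prob}(n^{-1/2})$.
\end{lemma}

\begin{proof}
Put $r_n=\sqrt n\,(K_n-K-D_n)$, and let $\|\cdot\|_2$ be the norm of $L^2(\Prob)$.
At each $x>0$ the binomial variance formula gives
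\begin{equation}\label{eq:binom}
\sqrt n\,\|H_n-H\|_2=\sqrt{H(1-H)},\qquad \sqrt n\,\|p_n-p\|_2\le\tfrac12 .
\end{equation}

\emph{Step 1: the pointwise limit.} Fix $x>0$. The map $(t,q)\mapsto t^q$ is
differentiable at $(H(x),p)$, since $H(x)>0$. By \eqref{eq:binom} and
$|\widetilde H_n-H_n|\le1/n$, the delta method yields $r_n(x)\to0$ in probability.

\emph{Step 2: the majorant.} Let $A_n=\{\lambda_n\le5\lambda/4\}$, so that
$\Prob(A_n)\to1$, and let $M=N^{-5/4}$. On $A_n$,
\[
H^{q-1}=N^{-(1-q)/\lambda}\le M\qquad\text{for all $q$ between $p$ and $p_n$.}
\]
For $y\ge0$ and $0\le q\le1$ the number $y^q$ lies between $y$ and $1$. Taking
$y=t/u$ shows that $|t^q-u^q|\le u^{q-1}|t-u|$ for all $t\ge0$ and $u>0$. We apply
this with $t=\widetilde H_n$ and $u=H$, and note that $K_n$ and $H^{p_n}$ both lie in
$[0,1]$. Since $\min\{1,a+b\}\le a+\sqrt b$ for $a,b\ge0$, on $A_n$ we get
\[
|K_n-H^{p_n}|\le\min\Bigl\{1,\;M|H_n-H|+\frac{M(1-H_n)}n\Bigr\}
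\le M|H_n-H|+\sqrt{\frac{M(1-H_n)}n}.
\]
Also on $A_n$, the mean value theorem in the exponent gives
\[
|H^{p_n}-K|\le MH|\log H|\,|p_n-p| .
\]
The two terms of $D_n$ are likewise bounded in absolute value by $M|H_n-H|$ and
$MH|\log H|\,|p_n-p|$. Adding these bounds and using \eqref{eq:binom} and
$\Ex(1-H_n)=1-H$, we find
\begin{equation}\label{eq:envelope}
\|r_n\ind(A_n)\|_2\le2M\sqrt{H(1-H)}+\sqrt{M(1-H)}+MH|\log H|\le4w .
\end{equation}
The last inequality holds because $M\sqrt H$ and $\sqrt M$ are both at most
$N^{-3/4}$, and because
\begin{equation}\label{eq:log}
H|\log H|\le\sqrt{H(1-H)},
\end{equation}
which is the Cauchy--Schwarz bound
$\bigl(\int_H^1v^{-1}dv\bigr)^2\le\int_H^1v^{-2}dv$.

\emph{Step 3: integration.} A sequence that is bounded in $L^2$ and tends to zero in
probability tends to zero in $L^1$. Hence $\Ex[|r_n(x)|\ind(A_n)]\to0$ for every
$x>0$, and this expectation is at most $4w(x)$. By \eqref{eq:w}, Tonelli's theorem
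and dominated convergence, $\Ex\bigl[\ind(A_n)\int_0^\infty|r_n|\,dx\bigr]\to0$. As
$\Prob(A_n)\to1$, the lemma follows.
\end{proof}

To state the limit law, define
\[
\ell(z)=\int_0^\infty H(x)^{-\lambda}\bigl(H(x)-\ind(z\le x)\bigr)\,dx,\qquad
\kappa=-\int_0^\infty K\log H\,dx .
\]
We write $\Var$ for variance and $\psi'(a)=\sum_{j\ge0}(a+j)^{-2}$ for the trigamma
function. The case of the next theorem in which \eqref{eq:exit} holds is Theorem~8
of \citet{MBO26}.

\begin{theorem}\label{th:clt}
Let \eqref{eq:entry} hold with any $\beta>0$. Then
\[
\sqrt n\,(\alpha_n-\alpha)=\frac1{\sqrt n}\sum_{i=1}^n\psi_\alpha(Z_i,\Delta_i)
+{\rm o}_{\Prob}(1)\ \xrightarrow{d}\ \mathcal N(0,\sigma^2),
\]
where $\sigma^2=\Var\,\psi_\alpha(Z,\Delta)<\infty$ and
\begin{equation}\label{eq:IF}
\psi_\alpha(z,\Delta)=\frac1{p^{(1)}}\Bigl[z-\Ex Z-(1-\lambda)\ell(z)
-\kappa\bigl(\delta^{(0)}-p^{(0)}\bigr)-\alpha\bigl(\delta^{(1)}-p^{(1)}\bigr)\Bigr].
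\end{equation}
If \eqref{eq:exit} also holds, with any $\theta>0$, put $\gamma=1/(1+\theta)$ and
$c_\lambda=\alpha\lambda^{-2}\bigl(\psi'(1/\lambda)-\lambda\bigr)$. Then
\begin{equation}\label{eq:IFmodel}
\begin{split}
\psi_\alpha(z,\Delta)&=\frac1{\lambda\gamma}\bigl[z-\Ex Z-(1-\lambda)\ell(z)\bigr]
-c_\lambda\bigl(\delta^{(0)}-p^{(0)}\bigr)\\
&\quad-\frac{\alpha}{\lambda\gamma}\Bigl[\bigl(\delta^{(1)}-p^{(1)}\bigr)
+\gamma\bigl(\delta^{(0)}-p^{(0)}\bigr)\Bigr].
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
The integrand of $\ell(Z)$ has mean zero and $L^2$-norm
$N^{-1}\sqrt{H(1-H)}\le w$. By \eqref{eq:w}, Minkowski's integral inequality and
Fubini's theorem, $\ell(Z)$ is well defined, square integrable and centred. By
\eqref{eq:log}, $K|\log H|\le w$, so $\kappa$ is finite. Thus $\psi_\alpha(Z,\Delta)$
is centred and square integrable, and
\[
\int_0^\infty D_n\,dx=-\frac{1-\lambda}{n}\sum_{i=1}^n\ell(Z_i)-\kappa\,(p_n-p).
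\]
Subtracting \eqref{eq:fisher} from \eqref{eq:area} and applying Lemma~\ref{lem:lin},
we obtain
\begin{align*}
p_n^{(1)}(\alpha_n-\alpha)
&=\bar Z_n-\Ex Z+\int_0^\infty(K_n-K)\,dx-\alpha\bigl(p_n^{(1)}-p^{(1)}\bigr)\\
&=\frac{p^{(1)}}{n}\sum_{i=1}^n\psi_\alpha(Z_i,\Delta_i)+{\rm o}_{\Prob}(n^{-1/2}).
\end{align*}
Since $p_n^{(1)}\to p^{(1)}>0$, the central limit theorem and Slutsky's lemma give
the first assertion.

Under \eqref{eq:exit} we have $N(x)=1-e^{-x/(\alpha\gamma)}$. Substitute $v=N(x)$,
so that $dx=\alpha\gamma\,dv/(1-v)$. Then \eqref{eq:fisher} gives
$p^{(1)}=\gamma\int_0^1v^\beta dv=\lambda\gamma$, and expanding $(1-v)^{-1}$ in a
geometric series gives
\[
\kappa=\frac{\alpha\gamma}{\lambda}\int_0^1\frac{-v^{\beta}\log v}{1-v}\,dv
=\frac{\alpha\gamma}{\lambda}\,\psi'(1/\lambda).
\]
Hence $\kappa/p^{(1)}=c_\lambda+\alpha/\lambda$, and \eqref{eq:IF} becomes
\eqref{eq:IFmodel}.
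\end{proof}

\begin{remark}
Step~2 of Lemma~\ref{lem:lin} shows why the depth of censoring is irrelevant. Every
chord of $t\mapsto t^p$ with one end at $H$ has slope at most $H^{p-1}=1/N$, whatever
$\beta$ is. This remains true when the other end is at zero, so $H_n$ need not be
kept away from zero. The exponent $5/4$ only leaves room for the error in
$\lambda_n$, and any number in $(1,3/2)$ would do.
\end{remark}

\subsection{The variance in closed form}

For completeness we evaluate $\sigma^2$ in the full model. The computation follows
\citet{MBO26}, and the result is their formula with the terms collected.

\begin{corollary}\label{cor:var}
Under \eqref{eq:entry} and \eqref{eq:exit}, with $a=1+\beta$ and $\tau=\psi'(a)$,
\[
\sigma^2=\alpha^2\Bigl[a(1+\theta)+\frac{\pi^2}{6}-(2a^2-1)\,\tau+\beta a^2\tau^2\Bigr].
\]
\end{corollary}

\begin{proof}
The subdistributions of $Z$ on the disjoint events $\{\delta^{(0)}=1\}$ and
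$\{\delta^{(1)}=1\}$ are $N\,dK=p\,dH$ and
$K(1-G)\,dF=\gamma K\,dN=\lambda\gamma\,dH$. So $Z$ and $\Delta$ are independent, and
the variances of the two parts of \eqref{eq:IF} add.

From $\ell'=1/N$ we get $\ell(z)=z+\alpha\gamma\log N(z)+\mathrm{const}$. Up to a
constant, the $Z$-part is therefore $-\alpha[\log(1-W)+\beta\log W]$, where $W=N(Z)$
has the $\mathrm{Beta}(a,1)$ law. The covariance matrix of $(\log W,\log(1-W))$ is
the Hessian of the logarithm of the beta function at $(a,1)$. Its diagonal entries
are $a^{-2}$ and $\pi^2/6-\psi'(a+1)$, and its off-diagonal entry is $-\psi'(a+1)$.
As $\psi'(a+1)=\tau-a^{-2}$, the $Z$-part has variance
$\alpha^2[1+\pi^2/6-(1+2\beta)\tau]$.

Up to a constant, the $\Delta$-part is
$-\alpha[a^2\tau\,\delta^{(0)}+\delta^{(1)}/p^{(1)}]$. Since $p^{(0)}=\beta/a$,
$1/p^{(1)}=a(1+\theta)$ and $\delta^{(0)}\delta^{(1)}=0$, its variance is
$\alpha^2[\beta a^2\tau^2+a(1+\theta)-1-2a\beta\tau]$. Add the two variances and use
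$1+2\beta+2a\beta=2a^2-1$.
\end{proof}

At $\alpha=1$ the formula gives $\sigma=1.2674$, $1.6716$ and $3.2709$ for
$(\beta,\theta)=(0.5,0.5)$, $(1,1)$ and $(4,2)$, the values tabulated by
\citet{MBO26}.

\section{Discussion}\label{sec:disc}

\textbf{Comparison with the original proof.} \citet{MBO26} first linearize the
functional with a fixed exponent. They cut the time axis at $H^{-1}(n^{-\rho})$,
where $\lambda/(1+\lambda)<\rho<1/2$, and use the
Dvoretzky--Kiefer--Wolfowitz--Massart inequality with a second-order expansion on one
side and a H\"older estimate on the other. They then bound the grid error through
moments of order statistics, with a second cut. Finally they treat the estimated
exponent by applying the strong law for $L$-statistics with unbounded scores to two
derivatives of the statistic. Lemmas~\ref{lem:power} and~\ref{lem:lin} replace all
three arguments, and the three sources of error become the three summands of
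\eqref{eq:envelope}. The only sampling facts those lemmas use are the mean and
variance of a binomial proportion.

\textbf{Comparison with general theorems.} Limit theorems that balance the growth of
the score against that of the quantile function \citep{Sh72,SW86} rest on weighted
bounds for the empirical process, and the estimated exponent would need a further
argument. The delta method of \citet{KSZ15} concerns a fixed functional. Here it
would require $H^{p-1}=1/N$ to be integrable at the origin, which fails under
\eqref{eq:exit}. \citet{Ka19} allows random weights but assumes that they are
bounded.

\textbf{The right-censoring law.} Condition \eqref{eq:exit} served only to evaluate
constants. Without it $Z$ and $\Delta$ need not be independent. This does no harm,
because \eqref{eq:envelope} comes from the triangle inequality, and $G$ enters
\eqref{eq:w} only through $N\ge F$.

\textbf{Limitations.} Dominated convergence gives a remainder
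${\rm o}_{\Prob}(n^{-1/2})$ and no rate. This is all the theorem requires. A
Berry--Esseen bound, which \citet{MBO26} list as an open problem, would need a
quantitative form of Step~1.

\section{Conclusion}\label{sec:concl}

The closed-form estimator is obtained from the identity
$\alpha p^{(1)}=\int_0^\infty(H^p-H)\,dx$ by substituting sample quantities, up to a
shift of at most $1/n$ inside the power. Its asymptotic normality then follows from
the delta method in two variables and one integrable majorant. The argument covers
every depth of left censoring and every continuous right-censoring law.

\end{document}
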